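# The Exact Rate of Convergence of the Adaptive Metropolis Adjusted Langevin Algorithm with a Truncated Drift

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the adaptive Metropolis-Hastings algorithm of Atchadé (2006), which tunes a scale and a covariance matrix with step sizes $\gamma_n$. We prove that $(\mathcal L(X_n)-\pi)/\gamma_n$ converges in weighted total variation to an explicit signed measure, and that this measure is nonzero in two cases. The first is the truncated Langevin algorithm on targets with asymptotically homothetic contours and Gaussian or lighter tails. The second is the Random Walk Metropolis algorithm on any super-exponential target with regular contours, for all but finitely many target acceptance rates. In both cases, with $\gamma_n\sim c_0/n$, the rate is exactly $1/n$ from every starting point, as Atchadé conjectured. We also prove that the adapted parameters converge almost surely without any monotonicity of the acceptance rate.

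**Keywords** Adaptive Markov Chain Monte Carlo · Langevin algorithms · Rate of convergence · Poisson equation · Stochastic approximation

**AMS Subject Classification** 65C05 · 65C40 · 60J22 · 62L20

## 1 Introduction

An adaptive Markov Chain Monte Carlo (MCMC) algorithm chooses its transition kernel from its own past. Each available kernel preserves the target distribution $\pi$, but the choice is correlated with the current state, and this correlation can bias the sample. This paper determines the size of the bias for the algorithm of Atchadé (2006). That algorithm combines the truncated Langevin proposal of Roberts and Tweedie (1996), the covariance adaptation of Haario et al. (2001), and a scale driven by the acceptance rate.

For step sizes $\gamma_n=O(n^{-\lambda})$, Theorem 2.1 of Atchadé (2006) gives $\|\mathcal L(X_n)-\pi\|_V=O(n^{-\lambda}\log n)$ and a strong law of large numbers. It also gives mean square convergence of the parameters when the acceptance rate satisfies a strong monotonicity condition. Two questions are raised there. Is the true rate $1/n$ when $\lambda=1$? Does the scale converge when the acceptance rate is not monotone and takes the prescribed value more than once?

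Removing the logarithm from the upper bound is a known matter: Andrieu and Moulines (2006, Proposition 4) obtain $O(\gamma_n)$ for a closely related class of algorithms. See also Andrieu and Atchadé (2007). An upper bound does not identify the rate, however, and every nonadaptive version of the sampler converges geometrically. The lower bounds that we know of concern other situations. Atchadé and Wang (2015) give a two-state example with rate $1/n$ for a sampler fed by an auxiliary chain, and Brown and Rosenthal (2024) treat the subgeometric regime. First order bias expansions are available for the *parameter* of a constant step stochastic approximation (Huo et al., 2022; Allmeier and Gast, 2024).

On the second question, general theory gives convergence to the *set* of equilibria (Andrieu et al., 2005). Atchadé and Fort (2012) apply that theory to a Langevin algorithm in which only the scale is adapted. Another line of work removes the bounds on the parameters (Saksman and Vihola, 2010; Vihola, 2011). We keep these bounds.

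We first show that the parameters converge to a point, even if the equilibria fill an interval. We then compute the limit of $(\mathcal L(X_n)-\pi)/\gamma_n$. The main difficulty is to prove that this limit does not vanish, since it is given by two nested Poisson equations and has no evident sign. We give two arguments. The first shows that the algorithm visits the far tail of $\pi$ too rarely, by a relative amount of order at least $\gamma_n|x|^3$ along a suitable ray. The second uses analytic continuation in the scale.

Section 2 contains the algorithm and the statements, and Section 3 gives examples. Section 4 develops the estimates on stochastic approximation that we need. The main theorem is proved in Section 5, and the results on nonadaptive kernels in Section 6.

## 2 The Bias of Adaptive Metropolis-Hastings Algorithms with Bounded Drift

We write $|\cdot|$ and a dot for the Euclidean norm and inner product, for matrices as well as vectors. The letters $K$ and $c$ denote finite positive constants that may change from line to line.

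Let $\pi$ be a positive $C^1$ density on $\mathbb R^d$ and $D:\mathbb R^d\to\mathbb R^d$ a bounded measurable drift. The truncated Langevin drifts are
$$D_\delta(x)=\frac{\delta\,\nabla\log\pi(x)}{\max(\delta,|\nabla\log\pi(x)|)},\qquad \delta>0,$$
and $D_0\equiv0$ gives the Random Walk Metropolis (RWM) algorithm.

For a positive definite matrix $C$, let $q_C(x,\cdot)$ be the density of $\mathcal N(x+\frac12CD(x),C)$. With $z=y-x$, the logarithm of the Hastings ratio is
$$\ell_C(x,y)=\log\frac{\pi(y)}{\pi(x)}-\tfrac12 z\cdot(D(x)+D(y))+\tfrac18\big(D(x)^\top CD(x)-D(y)^\top CD(y)\big).\tag{2.1}$$
Put $\alpha_C=\min(1,e^{\ell_C})$ and $p_C=\alpha_Cq_C$. The Metropolis-Hastings (MH) kernel and its stationary acceptance rate are
$$P_Cf(x)=f(x)+\int (f(y)-f(x))p_C(x,y)\,dy,\qquad T(C)=\iint\pi(x)p_C(x,y)\,dx\,dy .$$

### 2.1 The Adaptive Algorithm

Fix $0<\varepsilon_1<A_1$, $\varepsilon_2>0$ and $\bar\tau\in(0,1)$. Let $\Theta$ be the set of $\theta=(\mu,\Gamma,\sigma)$ with $|\mu|\le A_1$, $\Gamma$ positive semidefinite, $|\Gamma|\le A_1$ and $\sigma\in[\varepsilon_1,A_1]$. Let $\Pi$ be the Euclidean projection on $\Theta$; it acts on the three components separately. Put $C(\theta)=\sigma^2(\Gamma+\varepsilon_2I)$.

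**Algorithm 2.1** (Atchadé, 2006) Start from any $X_0=x_0$ and $\theta_0\in\Theta$. At time $n$, with $C_n=C(\theta_n)$:

1. Draw $Y_{n+1}\sim q_{C_n}(X_n,\cdot)$. Take $X_{n+1}=Y_{n+1}$ with probability $\alpha_{C_n}(X_n,Y_{n+1})$, and $X_{n+1}=X_n$ otherwise.
2. Set
$$\theta_{n+1}=\Pi\Big[\theta_n+\gamma_n\Big(X_{n+1}-\mu_n,\ (X_{n+1}-\mu_n)(X_{n+1}-\mu_n)^\top-\Gamma_n,\ \alpha_{C_n}(X_n,Y_{n+1})-\bar\tau\Big)\Big].$$

We denote by $(\mathcal F_n)$ the natural filtration of the algorithm.

### 2.2 Rate of Convergence of the Adaptive Algorithm

Let $\mu_\pi$ and $\Sigma_\pi$ be the mean and covariance of $\pi$. Put $\Lambda=\Sigma_\pi+\varepsilon_2I$ and $\tau(\sigma)=T(\sigma^2\Lambda)$.

**Assumption A1**
$$\lim_{|x|\to\infty}\frac{x}{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\frac{x}{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0 .$$

**Assumption A2** $|\mu_\pi|<A_1$, $|\Sigma_\pi|<A_1$ *and* $\tau(\varepsilon_1)>\bar\tau>\tau(A_1)$.

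**Assumption A3** $\gamma_n>0$, $\sum\gamma_n=\infty$ *and* $\gamma_n=O(n^{-\lambda})$ *for some* $\lambda\in(1/2,1]$.

The next assumption is used only for one of the two lower bounds.

**Assumption A4** *There is a function $N$, positively homogeneous of degree 2, positive and $C^3$ on $\mathbb R^d\setminus\{0\}$, such that, with $\omega=\nabla N/|\nabla N|$,*
$$\liminf_{|x|\to\infty}\frac{|\nabla\log\pi(x)|}{|x|}>0,\qquad \frac{\nabla\pi(x)}{|\nabla\pi(x)|}=-\omega(x)+O(1/|x|).$$

**Remark 2.1**

1. (A1) and (A3) are the assumptions of Atchadé (2006). (A1) comes from Jarner and Hansen (2000). Since $x\cdot\nabla N=2N$, (A4) implies (A1).
2. (A2) only asks that $\Theta$ be large enough. Indeed $\tau(\sigma)\to1$ as $\sigma\to0$ by (2.1), and $\tau(\sigma)\le K\sigma^{-d}(\int\sqrt\pi)^2$ because $\min(a,b)\le\sqrt{ab}$. Atchadé (2006) requires $(\sigma-\sigma_{opt})(\tau(\sigma)-\bar\tau)\le-c|\sigma-\sigma_{opt}|^2$. The conditions of that paper imply (A2), except when one of its bounds on $\mu_\pi$, $\Sigma_\pi$ or $\sigma_{opt}$ is attained.

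We now define the limiting bias. Let $R_Cf=\sum_{k\ge0}(P_C^kf-\pi(f))$. Let $x^\star=x$ if $\ell_C(x,y)\ge0$ and $x^\star=y$ otherwise, and put
$$\dot p_C(x,y)=p_C(x,y)\Big\{\tfrac12\big(C^{-1}zz^\top C^{-1}-C^{-1}\big)-\tfrac18D(x^\star)D(x^\star)^\top\Big\}.\tag{2.2}$$
This is the gradient of $p_C(x,y)$ in $C$ wherever $\ell_C(x,y)\ne0$. For $\sigma>0$ and $C=\sigma^2\Lambda$, define
$$\begin{aligned}
a_\sigma(x)&=\int p_C(x,y)\{1+\alpha_C(y,x)-\alpha_C(x,y)\}\,dy,\\
H_\sigma(x)&=\sigma^2\{(x-\mu_\pi)(x-\mu_\pi)^\top-\Sigma_\pi\}+2\sigma\{a_\sigma(x)-\tau(\sigma)\}\Lambda,\\
G_\sigma&=R_CH_\sigma,\qquad F_\sigma(x)=\int\dot p_C(x,y)\cdot\{G_\sigma(y)-G_\sigma(x)\}\,dy,\qquad w_\sigma=R_CF_\sigma .
\end{aligned}$$
For $0\le\beta<1$, let $V_\beta=(\sup\pi/\pi)^\beta$ and $\|m\|_{V_\beta}=\sup_{|f|\le V_\beta}|m(f)|$. The case $\beta=0$ is the total variation norm.

**Theorem 2.1** *Assume (A1)–(A3), and start Algorithm 2.1 at any point.*

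(i) *For every bounded drift, $\theta_n\to(\mu_\pi,\Sigma_\pi,\sigma_\infty)$ almost surely, where the random variable $\sigma_\infty$ satisfies $\tau(\sigma_\infty)=\bar\tau$.*

(ii) *Suppose also that $D=D_\delta$ for some $\delta\ge0$ and that $\gamma_{n+1}/\gamma_n\to1$. Put $\nu(dx)=\mathbb E[w_{\sigma_\infty}(x)]\,\pi(dx)$. Then for every $\beta\in[0,1)$,*
$$\big\|\mathcal L(X_n)-\pi-\gamma_n\nu\big\|_{V_\beta}=o(\gamma_n).\tag{2.3}$$

(iii) *In the setting of (ii), suppose that either*

* (a) *(A4) holds, or*
* (b) *$\delta=0$ and $\bar\tau$ lies outside a finite set that depends only on $\pi,\varepsilon_1,\varepsilon_2,A_1$.*

*Then $\nu\neq0$, so that for every $\beta\in[0,1)$,*
$$\lim_{n\to\infty}\gamma_n^{-1}\|\mathcal L(X_n)-\pi\|_{V_\beta}=\|\nu\|_{V_\beta}\in(0,\infty).\tag{2.4}$$

*Proof:* See Section 5. ■

**Remark 2.2**

1. For $\gamma_n\sim c_0/n$, (2.4) is the conjectured rate, with its constant. By (2.3), the bias of $n^{-1}\sum_{k<n}f(X_k)$ is then $(c_0\nu(f)+o(1))\log n/n$ for $|f|\le V_\beta$. For a fixed kernel it is $O(1/n)$.
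2. We do not prove that $\nu\ne0$ for $\delta>0$ under (A1) alone. We also do not know whether the finite set in (b) can be nonempty.

### 2.3 Properties of the Nonadaptive Kernels

Let $\mathcal C$ be any compact convex set of positive definite matrices containing $C(\Theta)$. The first result is quoted from Atchadé (2006, Proposition 2.1 and (2.14)).

**Proposition 2.1** *Assume (A1) and let $0<\beta<1$. There are $\rho<1$ and $K,r_0<\infty$ such that for all $C\in\mathcal C$, $x\in\mathbb R^d$ and $k\ge0$,*
$$P_CV_\beta(x)\le\rho V_\beta(x)+K\mathbf 1\{|x|\le r_0\},\qquad\|P_C^k(x,\cdot)-\pi\|_{V_\beta}\le K\rho^kV_\beta(x).$$

It follows that $\sup_n\mathbb EV_\beta(X_n)<\infty$. Under (A1), every polynomial is $O(V_\beta)$ for every $\beta>0$, so $(X_n)$ is bounded in every $L^p$. Note also that
$$|\theta_{n+1}-\theta_n|\le K\gamma_n(1+|X_{n+1}|^2).\tag{2.5}$$

For a matrix $M$, put $\dot P_C[M]f(x)=\int (M\cdot\dot p_C(x,y))(f(y)-f(x))\,dy$. Part (i) below is essentially Proposition 2.2 of Atchadé (2006). Part (ii) shows that the corner of $\min(1,\cdot)$ does no harm at first order.

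**Proposition 2.2**

(i) *For $C,C'\in\mathcal C$, $0\le\beta<1$ and $|f|\le V_\beta$,*
$$P_{C'}f-P_Cf=\int_0^1\dot P_{C+t(C'-C)}[C'-C]f\,dt,\qquad|\dot P_C[M]f|\le K|M|V_\beta .$$

(ii) *If $D=D_\delta$, then for each $C$ the set $\{(x,y):\ell_C(x,y)=0,\ D(x)\ne D(y)\}$ is Lebesgue null. In particular $\pi(x)\dot p_C(x,y)$ is symmetric in $(x,y)$ almost everywhere.*

*Proof:* See Section 6. ■

The operator $P_{C'}-P_C$ annihilates constants, and its values have mean zero under $\pi$. So for $0<\beta<1$ and $|f|\le V_\beta$,
$$P_{C'}^k-P_C^k=\sum_{i+j=k-1}P_{C'}^i(P_{C'}-P_C)P_C^j,\qquad|P_{C'}^i(P_{C'}-P_C)P_C^jf|\le K\rho^{i+j}|C'-C|V_\beta.\tag{2.6}$$
The two propositions also show that $G_\sigma$, $F_\sigma$ and $w_\sigma$ are $O(V_\beta)$ for every $\beta>0$, uniformly in $\sigma\in[\varepsilon_1,A_1]$, and that $\pi(F_\sigma)=0$ when $D=D_\delta$.

The next two results give the lower bounds.

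**Proposition 2.3** *Assume (A4) and $D=D_\delta$, $\delta\ge0$. There are $u\ne0$ and $c,t_0>0$ such that*
$$w_\sigma(x)\le-ct^3\qquad\text{for all }t\ge t_0,\ |x-tu|\le1,\ \sigma\in[\varepsilon_1,A_1].$$

**Proposition 2.4** *Assume (A1) and $D\equiv0$. Only finitely many $\sigma\in[\varepsilon_1,A_1]$ satisfy $w_\sigma=0$ almost everywhere.*

*Proofs:* See Section 6. ■

## 3 Examples

Suppose that $-\nabla\log\pi(x)=\nabla U_0(x)+O(|x|^{p-2})$ at infinity, where $U_0$ is positively homogeneous of degree $p\ge2$, and positive and $C^3$ away from the origin. Then (A4) holds with $N=U_0^{2/p}$. No convexity or symmetry is needed.

### 3.1 Gaussian and Polynomial Targets

The condition holds when $-\log\pi$ is a polynomial whose leading form is positive away from the origin. This includes every nondegenerate Gaussian law, and so the first target simulated by Atchadé (2006). It also holds, with $p=2$, for finite Gaussian mixtures with a common covariance matrix.

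### 3.2 Posterior Distributions

The condition holds with $p=2$ for a Gaussian prior and a $C^1$ log-likelihood with bounded gradient. Logistic regression is an example, and so is linear regression with Student errors of known scale.

For all these targets, (2.4) holds in every dimension, for every $\delta\ge0$ and every $\bar\tau\in(0,1)$, once $\Theta$ is large enough for (A2).

## 4 Estimates for Stochastic Approximation Noise

In this section we assume (A1) and (A3). Decreasing $\lambda$ if necessary, take $\lambda<1$. Put $t_n=\sum_{k<n}\gamma_k$ and $\kappa_0=\lambda/(1-\lambda)>1$. Since $t_n\le Kn^{1-\lambda}$, we have $\gamma_n\le K(1+t_n)^{-\kappa_0}$. Fix $\kappa$ and $a$ with
$$1/2<\kappa<\kappa_0/2,\qquad 0<3a<2\kappa-1 .$$
By the Borel-Cantelli lemma, $|X_n|=O(n^\eta)$ almost surely for every $\eta>0$. Hence
$$\gamma_n(1+|X_{n+1}|)^4=O(t_n^{-2\kappa})\quad\text{a.s.}\tag{4.1}$$
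The constants in almost sure bounds may be random.

Let $n_j=\min\{n:t_n\ge j^{1+a}\}$ and $I_j=[n_j,n_{j+1})$, so that $\sum_{n\in I_j}\gamma_n\sim(1+a)j^a$. For $n\in I_j$, $j\ge1$, put $n^*=n_{j-1}$.

Call an adapted sequence $(\xi_n)$ in a Euclidean space *admissible* if it is bounded in every $L^p$ and $\mathbb E(\xi_{n+1}\mid\mathcal F_n)=g(\theta_n,X_n)$, where for every $\beta\in(0,1)$,
$$\pi(g(\theta,\cdot))=0,\qquad|g(\theta,\cdot)|\le K_\beta V_\beta,\qquad|g(\theta,\cdot)-g(\theta',\cdot)|\le K_\beta|\theta-\theta'|V_\beta .$$
By Proposition 2.2, $\xi_{n+1}=\phi(\theta_n,X_{n+1})$ is admissible if $\phi$ is a polynomial with $\pi(\phi(\theta,\cdot))=0$. By (2.2), so is $\xi_{n+1}=\alpha_{C_n}(X_n,Y_{n+1})-T(C_n)$.

The first lemma uses the Poisson equation method (Benveniste et al., 1990). We put the weights inside the equation, so that they need no regularity.

**Lemma 4.1** *Let $(\xi_n)$ be admissible, $m<n$, and let $b_k$ be constants with $|b_k|\le\gamma_k$. Put $Z_l=\sum_{k=m}^{l-1}b_k\xi_{k+1}$, $L=1+t_n-t_m$ and $\epsilon=(1+t_m)^{-\kappa_0}$. For $p\ge2$,*
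$$\big\|\max_{m\le l\le n}|Z_l|\big\|_p\le K_pL\epsilon^{1/2},\qquad\mathbb E\big|\mathbb E(Z_n\mid\mathcal F_m)\big|\le KL\epsilon .$$

*Proof:* Take $\beta<1/(2p)$ and set $b_k=0$ for $k\ge n$. For $k\ge m$, define
$$u_k(\theta,\cdot)=\sum_{j\ge0}b_{k+j}P_{C(\theta)}^jg(\theta,\cdot),\qquad\tilde b_k=\sum_{j\ge0}(j+1)\rho^j|b_{k+j}| .$$
By Proposition 2.1 and (2.6), both $u_k$ and its Lipschitz constant in $\theta$ are bounded by $K\tilde b_kV_\beta$. Also $\tilde b_k\le K\epsilon$ and $\sum_k\tilde b_k\le KL$. Write
$$\begin{aligned}b_k\xi_{k+1}={}&\{b_k\xi_{k+1}+u_{k+1}(\theta_k,X_{k+1})-u_k(\theta_k,X_k)\}\\&+\{u_k(\theta_k,X_k)-u_{k+1}(\theta_{k+1},X_{k+1})\}\\&+\{u_{k+1}(\theta_{k+1},X_{k+1})-u_{k+1}(\theta_k,X_{k+1})\}.\end{aligned}$$

The first bracket is a martingale difference. By Burkholder's inequality, its maximal partial sum has $L^p$ norm at most $K(\sum\tilde b_k^2)^{1/2}\le K(L\epsilon)^{1/2}$.

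The second bracket telescopes, and its maximal partial sum obeys the same bound because $\max_k|u_k|\le(\sum_k|u_k|^2)^{1/2}$. Its full sum is $u_m(\theta_m,X_m)$, of norm at most $K\epsilon$.

By (2.5), the norms of the third brackets add up to at most $K\sum\gamma_k\tilde b_{k+1}\le KL\epsilon$. ■

**Theorem 4.1** *Let $(\xi_n)$ be admissible, $c>0$, $y_0=0$ and $y_{n+1}=(1-c\gamma_n)y_n+\gamma_n\xi_{n+1}$. Let $(Q_n)$ be adapted and bounded by a constant. Almost surely:*

(i) *$\sum\gamma_n\xi_{n+1}$ converges, and $\sum_{k=m}^{n-1}\gamma_k\xi_{k+1}=O\big((1+t_n-t_m)t_m^{-\kappa}\big)$ uniformly in $n>m$;*

(ii) $y_n=O(t_n^{-\kappa})$;

(iii) *$\sum_{n\ge n_1}\gamma_nQ_{n^*}\cdot y_n$ converges.*

*Proof:* We consider only indices so large that $c\gamma_n<1$.

(i) Let $m_j=\min\{n:t_n\ge j\}$. By Lemma 4.1 with $p$ large and the Borel-Cantelli lemma, the partial sums within $[m_j,m_{j+1})$ are $O(j^{-\kappa})$. The full sum over this block has second moment $O(j^{-\kappa_0})$, and its conditional mean given $\mathcal F_{m_j}$ is $O(j^{-\kappa_0})$ in $L^1$. The martingale convergence theorem completes the proof of (i).

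(ii) Summation by parts gives, for $m_j\le n\le m_{j+1}$,
$$y_n=y_{m_j}\prod_{k=m_j}^{n-1}(1-c\gamma_k)+O(j^{-\kappa}).$$
In particular $|y_{m_{j+1}}|\le e^{-c/2}|y_{m_j}|+O(j^{-\kappa})$ for large $j$, and (ii) follows.

(iii) Solving the recursion from time $n_{j-1}$ gives
$$\sum_{n\in I_j}\gamma_ny_n=O(e^{-cj^a/2})\,y_{n_{j-1}}+Z^{(j)},\qquad Z^{(j)}=\sum_{k\in I_{j-1}\cup I_j}b_{j,k}\xi_{k+1},$$
where
$$b_{j,k}=\gamma_k\sum_{n\in I_j,\,n>k}\gamma_n\prod_{k<i<n}(1-c\gamma_i)\in[0,\gamma_k/c].$$
By Lemma 4.1, $\mathbb E|Z^{(j)}|^2+\mathbb E|\mathbb E(Z^{(j)}\mid\mathcal F_{n_{j-1}})|\le Kj^{2a-\kappa_0}$, which is summable. The variable $Z^{(j)}$ is $\mathcal F_{n_{j+1}}$-measurable. Martingale convergence, applied to even and odd $j$ separately, shows that $\sum_jQ_{n_{j-1}}\cdot Z^{(j)}$ converges. By (ii), an incomplete block contributes $O(j^{a-\kappa})=o(1)$. ■

The argument for (ii) also gives the following deterministic fact, for any $b>0$:
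$$x_{n+1}\le(1-c\gamma_n)x_n+\gamma_nO(t_n^{-b})\quad\Longrightarrow\quad (x_n)_+=O(t_n^{-b}).\tag{4.2}$$

## 5 Proof of Theorem 2.1

### 5.1 Proof of Theorem 2.1 (i)

All statements in this subsection hold almost surely. Put $\bar X_n=X_n-\mu_\pi$, $\bar\mu_n=\mu_n-\mu_\pi$, $\bar\Gamma_n=\Gamma_n-\Sigma_\pi$ and $\Xi_n=\bar X_n\bar X_n^\top-\Sigma_\pi$.

*Convergence of $\mu_n$ and $\Gamma_n$:* Projections are contractions, so (4.1) gives
$$|\bar\mu_{n+1}|^2\le(1-2\gamma_n)|\bar\mu_n|^2+2\gamma_n\bar\mu_n\cdot\bar X_{n+1}+\gamma_nO(t_n^{-2\kappa}).$$
The sequence $2\bar\mu_n\cdot\bar X_{n+1}$ is admissible. Subtracting the associated $y_n$ of Theorem 4.1 and using (4.2), we get $|\bar\mu_n|^2=O(t_n^{-\kappa})$. Consequently
$$|\bar\Gamma_{n+1}|^2\le(1-2\gamma_n)|\bar\Gamma_n|^2+2\gamma_n\bar\Gamma_n\cdot(\Xi_{n+1}-2\bar\mu_n\bar X_{n+1}^\top)+\gamma_nO(t_n^{-\kappa}),$$
and the same argument gives $\bar\Gamma_n\to0$.

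By (A2) and (4.1), the projections of these two components are eventually inactive. From then on $\bar\mu_{n+1}=(1-\gamma_n)\bar\mu_n+\gamma_n\bar X_{n+1}$, so $\bar\mu_n=O(t_n^{-\kappa})$. Moreover $S_n=\bar\Gamma_n+\bar\mu_n\bar\mu_n^\top$ satisfies
$$S_{n+1}=(1-\gamma_n)S_n+\gamma_n\Xi_{n+1}+\gamma_n^2(X_{n+1}-\mu_n)(X_{n+1}-\mu_n)^\top.$$
Let $y_n$ now be the sequence of Theorem 4.1 with $c=1$ and noise $\Xi_n$. Applying (4.2) to $|S_n-y_n|$ gives
$$\bar\Gamma_n=y_n+O(t_n^{-2\kappa})=O(t_n^{-\kappa}).\tag{5.1}$$

*Reduction to an interval of equilibria:* Before projection, the increment of $\sigma_n$ is $\gamma_n(T(C_n)-\bar\tau+\xi_{n+1})$ with $(\xi_n)$ admissible. Since $T$ is Lipschitz, $T(C_n)=\tau(\sigma_n)+O(t_n^{-\kappa})$.

Suppose that $\tau>\bar\tau$ on a nondegenerate compact interval in $[\varepsilon_1,A_1)$. If $\sigma_m,\dots,\sigma_{n-1}$ lie in this interval, Theorem 4.1 (i) gives $\sigma_n-\sigma_m\ge c(t_n-t_m)-o(1)$ as $m\to\infty$. So the sequence cannot stay in the interval forever, and it crosses the interval downwards only finitely often. The symmetric statement holds where $\tau<\bar\tau$.

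By (A2), $\sigma_n$ is therefore eventually bounded away from $\varepsilon_1$ and $A_1$, and its projection is eventually inactive too. Furthermore $\tau\equiv\bar\tau$ on $J=(\liminf\sigma_n,\limsup\sigma_n)$.

*Convergence of $\sigma_n$:* Suppose that $J\ne\emptyset$. For $s\in[\varepsilon_1,A_1]$, let
$$T_s(C)=\iint\Big[\pi(x)q_C(x,y)\mathbf 1\{\ell_{s^2\Lambda}\ge0\}+\pi(y)q_C(y,x)\mathbf 1\{\ell_{s^2\Lambda}<0\}\Big]dx\,dy .$$
The first two derivatives of $T_s$ are bounded on $\mathcal C$, uniformly in $s$. Also $T\le T_s$, with equality at $s^2\Lambda$. If $s\in J$, the function $\sigma\mapsto T_s(\sigma^2\Lambda)$ thus has a local minimum at $s$, and its derivative vanishes there. With $Q(s)=s^2\nabla T_s(s^2\Lambda)$, Taylor's formula gives
$$T(C_n)-\bar\tau\le Q(s)\cdot\bar\Gamma_n+K(|\sigma_n-s|^2+|\bar\Gamma_n|^2),\qquad s\in J.\tag{5.2}$$

Fix a nondegenerate compact interval $J'\subset J$. Let $n\in I_j$, with $j$ large and $\sigma_n\in J'$. If $n^*\le m<n$ and $\sigma_{m+1},\dots,\sigma_n\in J$, then $|\sigma_n-\sigma_m|=O(j^{a-\kappa})=o(1)$ by Theorem 4.1 (i). Backward induction on $m$ shows that $\sigma_{n^*}\in J$ and that $|\sigma_n-\sigma_{n^*}|=O(j^{a-\kappa})$. Taking $s=\sigma_{n^*}$ in (5.2) and using (5.1), we obtain
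$$\sigma_{n+1}-\sigma_n\le\gamma_n\big\{\xi_{n+1}+Q(\sigma_{n^*})\cdot y_n+K'j^{2a-2\kappa}\big\},$$
where $K'$ is random and finite.

The right side is the general term of a convergent series, by Theorem 4.1 and because $3a-2\kappa<-1$. So $J'$ is crossed upwards only finitely often, which contradicts the definition of $J$. Hence $\sigma_n$ converges. Its limit satisfies $\tau(\sigma_\infty)=\bar\tau$ because $\sum\gamma_n=\infty$. ■

### 5.2 Proof of Theorem 2.1 (ii)

We start from the standard telescoping of $\mathbb E[P_{C_k}^{n-k}f(X_k)]$ over $k$. With (2.6), it gives
$$\mathbb Ef(X_n)-\pi(f)=P_{C_0}^nf(x_0)-\pi(f)+\sum_{i+j\le n-2}B^{ij}_{n-2-i-j}(f),\tag{5.3}$$
where
$$B_k^{ij}(f)=\mathbb E\big[P_{C_{k+1}}^i(P_{C_{k+1}}-P_{C_k})P_{C_k}^jf(X_{k+1})\big].$$
For $0<\beta<1$, (2.5) and (2.6) give $\|B_k^{ij}\|_{V_\beta}\le K\rho^{i+j}\gamma_k$. Since $\gamma_{n+1}/\gamma_n\to1$, we have $\gamma_{n-l}/\gamma_n\le K\rho^{-l/2}$ for $0\le l\le n$. Therefore
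$$\|\mathcal L(X_n)-\pi\|_{V_\beta}=O(\gamma_n)\quad\text{for every }\beta<1,\tag{5.4}$$
and after dividing (5.3) by $\gamma_n$ we may pass to the limit term by term. We compute these limits in total variation. Below, $i$ and $j$ are fixed and all bounds are uniform over $|f|\le1$.

*Continuity of the derivative:* Let $K_0=1+\sup|D|^2$, so that $|\ell_{C'}-\ell_C|\le K_0|C'-C|$. For a small enough $c>0$, put
$$\psi_\eta(C,x)=\int\mathbf 1\{|\ell_C(x,y)|\le\eta,\ D(x)\ne D(y)\}\,e^{-c|y-x|^2}dy .$$
If $K_0|C'-C|\le\eta$, the points $x^\star$ for $C$ and $C'$ can differ only when $|\ell_C|\le\eta$. In that case (2.2) gives
$$|\dot P_{C'}[M]f(x)-\dot P_C[M]f(x)|\le K|M|\,(\eta+\psi_\eta(C,x)).\tag{5.5}$$
By Proposition 2.2 (ii), $\pi(\psi_\eta(C,\cdot))\to0$ as $\eta\to0$, for every $C$.

*The stationary term:* Put
$$\Delta(\theta;x,y,x')=\sigma^2\{(x'-\mu)(x'-\mu)^\top-\Gamma\}+2\sigma\{\alpha_{C(\theta)}(x,y)-\bar\tau\}(\Gamma+\varepsilon_2I).$$
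Let $X\sim\pi$, and let $Y$ and $X'$ be the proposal and the next state in one MH step with $C=C(\theta)$. Define
$$J^{ij}_\theta(f)=\mathbb E\Big[\big(P_C^i\dot P_C[M]P_C^jf\big)(X')\Big|_{M=\Delta(\theta;X,Y,X')}\Big].$$
The conditional law of $(Y,X')$ given $X=x$ is Lipschitz in $C$ in total variation, uniformly in $x$. Together with (5.5) and the Cauchy-Schwarz inequality, this shows that $\theta\mapsto J_\theta^{ij}$ is continuous and bounded in total variation.

*Freezing the parameter:* Fix an integer $L\ge1$, put $\theta'=\theta_{k-L}$ and $C'=C_{k-L}$, and let $k\to\infty$. The matrices $\Delta_k=(C_{k+1}-C_k)/\gamma_k$ are bounded in every $L^p$. The projections are eventually inactive and $\theta_k-\theta'\to0$, so
$$\Delta_k-\Delta(\theta';X_k,Y_{k+1},X_{k+1})\to0\quad\text{in }L^2.\tag{5.6}$$

From time $k-L$ on, couple the algorithm step by step with the MH chain with fixed matrix $C'$. The coupling fails by time $k+1$ with probability at most $K\sum_{l=k-L}^k\mathbb E|C_l-C'|=o(1)$. By Proposition 2.1, the law of $(\theta',X_k,Y_{k+1},X_{k+1})$ is thus within $K\rho^L+o(1)$, in total variation, of the law of $(\theta',X,Y,X')$. Here $(X,Y,X')$ is, given $\theta'$, a stationary step with matrix $C'$.

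By Proposition 2.2 (i),
$$\gamma_k^{-1}B_k^{ij}(f)=\mathbb E\int_0^1P_{C_{k+1}}^i\dot P_{C_k+t(C_{k+1}-C_k)}[\Delta_k]P_{C_k}^jf(X_{k+1})\,dt .$$
Replace $C_{k+1}$ and $C_k$ by $C'$ in the two outer kernels, at a cost $o(1)$. Do the same in the middle factor by (5.5), which applies outside an event of probability $o(1)$. Then use (5.6), the coupling and the Cauchy-Schwarz inequality. This yields
$$\big\|\gamma_k^{-1}B_k^{ij}-\mathbb EJ^{ij}_{\theta'}\big\|_{V_0}\le K\Big\{\eta+\rho^{L/2}+\big(\mathbb E\,\pi(\psi_\eta(C',\cdot))\big)^{1/2}\Big\}+o(1).$$

By part (i) of the theorem, $\theta'\to\theta_\infty=(\mu_\pi,\Sigma_\pi,\sigma_\infty)$. So almost surely $\psi_\eta(C',\cdot)\le\psi_{2\eta}(C(\theta_\infty),\cdot)$ for large $k$. Letting $k\to\infty$, then $L\to\infty$ and $\eta\to0$, we conclude that $\gamma_k^{-1}B_k^{ij}\to\mathbb EJ_{\theta_\infty}^{ij}$.

*Identification of the limit:* Let $\theta=(\mu_\pi,\Sigma_\pi,\sigma)$ with $\tau(\sigma)=\bar\tau$. A stationary step ends at $x$ in one of two ways. It may be an accepted move from $y$, which has density $\pi(x)p_C(x,y)$ by reversibility. Or it may be a rejected move to $y$, which has density $\pi(x)q_C(x,y)(1-\alpha_C(x,y))$. Hence
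$$\mathbb E(\alpha_C(X,Y)\mid X'=x)=a_\sigma(x),\qquad \mathbb E(\Delta\mid X'=x)=H_\sigma(x).$$
The first identity holds for every $\sigma$ and shows that $\pi(H_\sigma)=0$.

Both $P_C$ and $\dot P_C[M]$ are symmetric with respect to $\pi$. Therefore $J_\theta^{ij}(f)=\pi(f\,P_C^jF^{(i)})$, where
$$F^{(i)}(x)=\int\dot p_C(x,y)\cdot\{P_C^iH_\sigma(y)-P_C^iH_\sigma(x)\}\,dy .$$
We have $\pi(F^{(i)})=0$, $|F^{(i)}|\le K\rho^iV_\beta$ and $\sum_iF^{(i)}=F_\sigma$. So $\sum_{i,j}J_\theta^{ij}(f)=\pi(fw_\sigma)$, which proves (2.3) for $\beta=0$.

For $0<\beta<\beta'<1$, Hölder's inequality gives $\|m\|_{V_\beta}\le\|m\|_{V_0}^{1-\beta/\beta'}\|m\|_{V_{\beta'}}^{\beta/\beta'}$. The general case now follows from (5.4). ■

### 5.3 Proof of Theorem 2.1 (iii)

In case (a), the bound of Proposition 2.3 is uniform in $\sigma$. So, whatever the law of $\sigma_\infty$, the unit ball $B$ centered at $tu$ satisfies $\nu(B)\le-ct^3\pi(B)<0$ for $t\ge t_0$.

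In case (b), we first note that $\tau$ is strictly decreasing. This is the classical monotonicity of heat content, applied to the sets $A_t=\{\pi>t\}$, and we claim no novelty for it. Indeed $\min(\pi(x),\pi(y))=\int_0^\infty\mathbf 1_{A_t}(x)\mathbf 1_{A_t}(y)\,dt$, so by Plancherel's formula
$$\tau(\sigma)=c\int_0^\infty\!\!\int|\widehat{\mathbf 1_{A_t}}(\zeta)|^2e^{-\sigma^2\zeta^\top\Lambda\zeta/2}\,d\zeta\,dt .$$
Thus $\sigma_\infty=\tau^{-1}(\bar\tau)$ is deterministic. The functions $w_\sigma$ do not depend on $\bar\tau$, and Proposition 2.4 finishes the proof. ■

## 6 Proofs of the Technical Results

### 6.1 Proof of Proposition 2.2

(i) Along a segment in $\mathcal C$, the function $\ell_C(x,y)$ is affine. It therefore vanishes at one point at most, or else identically. In both cases (2.2) gives the derivative of $p_C(x,y)$ along the segment, except at one point at most. By (2.1) and $\alpha_C\le e^{\beta\ell_C}$, we have $\alpha_C(x,y)V_\beta(y)\le Ke^{K|z|}V_\beta(x)$. Hence
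$$(p_C+|\dot p_C|)(x,y)\,(V_\beta(x)+V_\beta(y))\le Ke^{-c|z|^2}V_\beta(x),$$
and Fubini's theorem gives (i).

(ii) We may assume $\delta>0$. Write
$$\ell_C(x,y)=\varphi(x)-\varphi(y)+\tfrac12\big(x\cdot D(y)-y\cdot D(x)\big),\qquad\varphi=-\log\pi+\tfrac12x\cdot D+\tfrac18D^\top CD .$$
Suppose that the set $S$ in the statement has positive measure. By Fubini's theorem there are affinely independent points $y_0,\dots,y_d$ and a set $A$ of positive measure such that, for $x\in A$, the section $S_x$ has positive measure and contains every $y_i$.

The equations $\ell_C(x,y_i)=\ell_C(x,y_0)$ show that $D$ is affine on $A$, say $D(x)=Mx+d_A$. The equation $\ell_C(x,y_0)=0$ then shows that $\varphi$ is affine on $A$. So $\log\pi$ agrees on $A$ with a quadratic polynomial whose Hessian is $\frac12(M+M^\top)+\frac14M^\top CM$. Recall that two $C^1$ functions that agree on a set have equal gradients almost everywhere on it.

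If $M\ne0$, the set $\{|Mx+d_A|=\delta\}$ is null, so $D=\nabla\log\pi$ almost everywhere on $A$. Then $M=\frac12(M+M^\top)+\frac14M^\top CM$, and taking traces gives $M=0$. Thus $M=0$ in any case, and $D=d_A$ on $A$.

Repeat the argument for $S\cap(A\times\mathbb R^d)$, with the variables exchanged. We get a set $B$ on which $D$ equals a constant $d_B$, and such that $S\cap(A\times B)$ has positive measure. On $A\times B$, the function $\ell_C$ agrees with an affine function that vanishes on a set of positive measure, hence identically. By (2.1), $\nabla\log\pi=(d_A+d_B)/2$ almost everywhere on $A\cup B$. Since $D$ is a function of $\nabla\log\pi$, we get $d_A=d_B$. This contradicts the definition of $S$. ■

### 6.2 Proof of Proposition 2.3

Far from the origin, the acceptance region is nearly a half-space and the chain nearly follows a gradient flow. This picture is familiar from Jarner and Hansen (2000) and from the fluid limits of Fort et al. (2008). Here we need more than the fluid limit, because $G_\sigma$ is of order $|x|^3$ while $F_\sigma$ depends on its increments, which are of order $|x|^2$.

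We write $C=\sigma^2\Lambda$, $\mathcal A=I-P_C$ and $r=|x|$, and drop the subscript $\sigma$. All estimates are uniform in $\sigma\in[\varepsilon_1,A_1]$. Homogeneous functions of positive degree are set to zero at the origin.

For a unit vector $\omega$, let $\bar p_{C,\omega}(z)$ be the density of $\mathcal N(-\frac\delta2C\omega,C)$ multiplied by $\mathbf 1\{\omega\cdot z<0\}$.

**Lemma 6.1** *For every $k$, as $r\to\infty$,*
$$\int(1+|z|)^k\Big\{|p_C(x,x+z)-\bar p_{C,\omega(x)}(z)|+|\dot p_C(x,x+z)-\nabla_C\bar p_{C,\omega(x)}(z)|\Big\}dz=O(1/r).$$

*Proof:* The Gaussian bounds let us ignore $|z|>r/2$. Let $|z|\le r/2$ and $\omega=\omega(x)$. By (A4), on the segment from $x$ to $x+z$ the vector $\nabla\log\pi$ has length at least $cr$ and direction $-\omega+O((1+|z|)/r)$. In particular $D=-\delta\omega+O((1+|z|)/r)$ there.

Suppose that $|\omega\cdot z|\ge K(1+|z|)^2/r$ with $K$ large. Then (2.1) shows that $\ell_C(x,x+z)$ has the sign of $-\omega\cdot z$ and modulus at least $cr|\omega\cdot z|$. Hence
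$$|\alpha_C(x,x+z)-\mathbf 1\{\omega\cdot z<0\}|\le e^{-cr|\omega\cdot z|}.$$
This bound has integral $O(1/r)$ against $(1+|z|)^{k+2}e^{-c|z|^2}$. So has the indicator of the remaining set of $z$, which meets the ball of radius $j\ge1$ in a slab of width $O(j^2/r)$. The lemma now follows from (2.2). ■

Put $s=(\omega^\top C\omega)^{1/2}$ and $v(s)=s\,\mathbb E(\delta s/2+Z)_+$, with $Z$ standard normal. The function $v$ is smooth, $v>0$ and $v'>0$. Gaussian regression on $\omega\cdot z$ gives
$$b_C(\omega):=\int z\,\bar p_{C,\omega}(z)\,dz=-\frac{v(s)}{s^2}\,C\omega .\tag{6.1}$$
Thus $b(x):=b_C(\omega(x))=-\Lambda\nabla N(x)/g(x)$, where $g=s^2|\nabla N|/(\sigma^2v(s))$ is homogeneous of degree 1, and positive and $C^2$ away from the origin.

Let $W$ be homogeneous of degree $k>0$ and $C^2$ away from the origin. Lemma 6.1 and Taylor's formula give
$$\mathcal AW(x)=-b(x)\cdot\nabla W(x)+O\big(|\nabla W(x)|/r+|\nabla^2W(x)|\big)+o(r^{k-2}).\tag{6.2}$$
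In particular the error is $O(r^{k-2})$.

Let $|x|_\Lambda^2=x^\top\Lambda^{-1}x$, and let $m>0$ be the minimum of $N(x)/|x|_\Lambda^2$. Put
$$h(x)=\frac{N(x)}{|x|_\Lambda^2}-m,\qquad\mathcal K_\eta=\{x\ne0:h(x)\le\eta\}.$$
By Euler's identity and the Cauchy-Schwarz inequality,
$$|x|_\Lambda^4\,\Lambda\nabla N\cdot\nabla h=|x|_\Lambda^2\,\nabla N^\top\Lambda\nabla N-(x\cdot\nabla N)^2\ge0 .$$
Consequently
$$-b\cdot\nabla h\ge0,\qquad-b\cdot\nabla N\ge cr.\tag{6.3}$$

Let $\phi_t$ be the flow of $\dot x=-\Lambda\nabla N(x)$. It preserves each cone $\mathcal K_\eta$, it decreases $N$, and $|\phi_tx|\le Ke^{-ct}|x|$. Define
$$\Phi(x)=\int_0^\infty g(\phi_tx)\,(\phi_tx)(\phi_tx)^\top dt,$$
which is homogeneous of degree 3. We write $\partial_z\Phi$ for its derivative in the direction $z$.

**Lemma 6.2** *There is $\eta>0$ such that $\Phi$ is $C^2$ on $\{h<5\eta\}$ and satisfies $-\partial_{b(x)}\Phi(x)=xx^\top$ there, and such that*
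$$\bar F(x):=\int\nabla_C\bar p_{C,\omega(x)}(z)\cdot\partial_z\Phi(x)\,dz\le-cr^2,\qquad x\in\mathcal K_\eta .$$

*Proof:* If $h(u)=0$, the function $N-m|\cdot|_\Lambda^2$ has a minimum at $u$. So $\nabla N(u)=2m\Lambda^{-1}u$ and $\nabla^2N(u)\succeq2m\Lambda^{-1}$. By compactness, $\nabla^2N\succeq0$ on $\mathcal K_{5\eta}$ for small $\eta$.

On this cone the linearized flow contracts $|\cdot|_\Lambda$, so $|\nabla\phi_t|\le K$. Since $|\nabla^3N(x)|\le K/|x|$, variation of constants gives
$$|\nabla^2\phi_t(x)|\le K\int_0^t|\phi_{t'}x|^{-1}dt'\le Kt/|\phi_tx| .$$
On the unit sphere, the first two derivatives of the integrand defining $\Phi$ are therefore $O((1+t)e^{-ct})$. So $\Phi$ is $C^2$ on $\{h<5\eta\}$, with derivatives continuous in $(\sigma,x)$. Differentiation along the flow gives $-\partial_b\Phi=xx^\top$.

The function $\bar F$ is continuous in $(\sigma,x)$ and homogeneous of degree 2. After decreasing $\eta$, it thus suffices to show that $\bar F(u)<0$ whenever $h(u)=0$ and $|u|_\Lambda=1$.

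Complete $e_1=u$ to a basis $e_1,\dots,e_d$ that is orthonormal for $|\cdot|_\Lambda$. Put $e_i^*=\Lambda^{-1}e_i$, $M_i=\partial_{e_i}\Phi(u)$ and $\omega=\omega(u)$. Then $\bar F(u)=\sum_ie_i^*\cdot\dot b[M_i]$, where
$$\dot b[M]=-\frac{v}{s^2}M\omega-\Big(\frac{v'}{2s^3}-\frac v{s^4}\Big)(\omega^\top M\omega)\,C\omega$$
is the derivative of (6.1) with respect to $C$ in the direction $M$.

Since $\omega$ is a positive multiple of $\Lambda^{-1}u$, we have $C\omega=s^2u/(\omega\cdot u)$. The equation $-\partial_b\Phi(u)=uu^\top$ then gives $M_1=(\omega\cdot u)uu^\top/v$. Therefore
$$e_1^*\cdot\dot b[M_1]=-\frac{v'}{2sv}(\omega\cdot u)^2<0 .$$

Next, $\phi_tu=e^{-2mt}u$, and the Jacobian of $\phi_t$ at $u$ is $J_t=\exp(-t\Lambda\nabla^2N(u))$. This matrix is self-adjoint and positive for the inner product of $|\cdot|_\Lambda$. For $i\ge2$ we have $e_i^*\cdot u=0$, so
$$e_i^*\cdot\dot b[M_i]=-\frac v{s^2}\,e_i^*\cdot M_i\omega=-\frac v{s^2}\int_0^\infty g(\phi_tu)\,(e_i^*\cdot J_te_i)\,(\omega\cdot\phi_tu)\,dt<0 .\qquad■$$

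**Lemma 6.3** *Let $0<\beta<1$ and $r_1\ge r_0$. If $f=O(V_\beta)$ and $\mathcal Af\ge0$ on $\{r>r_1\}$, then $f\ge\inf_{\{r\le r_1\}}f$.*

*Proof:* Let $(Z_k)$ be a Markov chain with kernel $P_C$, and let $\varsigma$ be its entrance time in $\{r\le r_1\}$. Then $f(x)\ge\mathbb E_xf(Z_{k\wedge\varsigma})$. By Proposition 2.1, $\mathbb E_x[V_\beta(Z_k);\varsigma>k]\le\rho^kV_\beta(x)$. Let $k\to\infty$. ■

**Lemma 6.4** *As $r\to\infty$, $F=O(r^3)$, and $F=\sigma^2\bar F+o(r^2)$ uniformly on $\mathcal K_\eta$.*

*Proof:* Let $\chi$ be a smooth function equal to 1 on $[0,3\eta]$ and to 0 on $[4\eta,\infty)$. Put $U=G-\sigma^2\chi(h)\Phi$. We have $\mathcal AG=H=\sigma^2xx^\top+O(1+r)$. So (6.2) and Lemma 6.2 give
$$|\mathcal AU|\le K(1+r)+Kr^2\mathbf 1\{h>3\eta\}.\tag{6.4}$$

Let $W=(h-2\eta)_+^3N^{3/2}$. By (6.2) and (6.3), for large $r$,
$$\mathcal AW\ge c(h-2\eta)_+^3r^2-Kr,\qquad\mathcal AN\ge cr .$$
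Choose first $K_1$ and then $K_2$ large. Lemma 6.3 then applies to $K_1W+K_2N\pm U_{ij}$ for each entry $U_{ij}$ of $U$, and yields
$$|U|\le K(1+r^2)+Kr^3\mathbf 1\{h>2\eta\}.\tag{6.5}$$
In particular $G$, and hence $F$, is $O(r^3)$.

We now show that the increments of $U$ on $\mathcal K_\eta$ are $o(r^2)$. Fix $x\in\mathcal K_\eta$ with $r$ large, and put $U_x(z)=U(x+z)/r^2$. There is $c_1>0$ such that $x+z\in\mathcal K_{2\eta}$ whenever $|z|\le c_1r$. So (6.4) and (6.5) give, for all $z$,
$$|U_x(z)|\le K+K|z|^3/r^2,\qquad|\mathcal AU(x+z)|\le K(r+|z|^2).$$

Let $\bar P$ be the kernel of the random walk that jumps with sub-probability density $\bar p_{C,\omega(x)}$ and otherwise stays put. Lemma 6.1 and the smoothness of $\omega$ show that $p_C(x+z,x+z+\cdot)$ is within $O((1+|z|)/r)$ of $\bar p_{C,\omega(x)}$ in each polynomially weighted $L^1$ norm. (For $|z|>r/2$ this is trivial.) Hence $|(I-\bar P)U_x(z)|\le K(1+|z|)^4/r$, and for each fixed $k$,
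$$|U_x(z)-\bar P^kU_x(z)|\le K_k(1+|z|)^4/r .$$

The density $\bar p_{C,\omega}$ dominates a fixed multiple of the uniform density on some unit cube. Among $k$ steps, a binomial number $j$ can thus be taken from this uniform component. For $j\ge1$, the coordinates of their sum are independent, with unimodal densities bounded by $K/\sqrt j$. It follows that
$$\|\bar P^k(z,\cdot)-\bar P^k(0,\cdot)\|_{V_0}\le K(1+|z|)/\sqrt k .$$

Combining these bounds, we get
$$r^{-2}|U(x+z)-U(x)|\le(1+|z|)^4\big(K/\sqrt k+K_k/r\big).$$
Let $r\to\infty$ and then $k\to\infty$. The contribution of $U$ to $F(x)$ is therefore $o(r^2)$. By Lemma 6.1 and Taylor's formula, the contribution of $\sigma^2\chi(h)\Phi$ is $\sigma^2\bar F(x)+O(r)$. ■

*Proof of Proposition 2.3:* By Lemmas 6.2 and 6.4, for large $r$,
$$\mathcal Aw=F\le-cr^2+Kh^3r^3 .$$
Let $W=h^3N^2$. Then $|\nabla W|/r+|\nabla^2W|\le Khr^2$. By (6.2), (6.3) and Young's inequality,
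$$\mathcal AW\ge ch^3r^3-Khr^2-o(r^2)\ge\tfrac c2h^3r^3-o(r^2).$$
Also $|\mathcal A(N^{3/2})|\le Kr^2$ for large $r$. So for $K_3$ large and $\epsilon>0$ small, Lemma 6.3 applies to $K_3W-\epsilon N^{3/2}-w$. It gives
$$w\le K+K_3h^3N^2-\epsilon N^{3/2}.$$
Choose $u$ with $h(u)=0$. If $|x-tu|\le1$ and $t$ is large, then $h(x)=O(1/t)$. The right side is then at most $O(t)-ct^3$. ■

### 6.3 Proof of Proposition 2.4

Here $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$ does not depend on $C=\sigma^2\Lambda$, and $\alpha(x,y)V_\beta(y)\le V_\beta(x)$. We work in the Banach space of measurable functions with norm $\sup|f|/V_{1/4}$, which is contained in $L^2(\pi)$.

The density of $\mathcal N(0,\sigma^2\Lambda)$ and its gradient in $C$ extend, as $L^1$-valued functions of $\sigma$, analytically to a complex neighborhood of $(0,\infty)$. So $P_C$, $\dot P_C$ and $H_\sigma$ are real analytic in $\sigma$. The operator $I-P_C+\pi$ is invertible for every $\sigma>0$ by Proposition 2.1, so $R_C=(I-P_C+\pi)^{-1}-\pi$ is analytic as well.

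Let $f(x)=(x-\mu_\pi)^\top\Lambda^{-1}(x-\mu_\pi)$. The function $\sigma\mapsto\pi(fF_\sigma)$ is then real analytic on $(0,\infty)$. It vanishes whenever $w_\sigma=0$ almost everywhere, because $F_\sigma=(I-P_C)w_\sigma$. It is therefore enough to prove that
$$\lim_{\sigma\to\infty}\pi(fF_\sigma)=\tfrac12\operatorname{Var}_\pi(f)>0.\tag{6.6}$$

Write $\mathrm df=f(y)-f(x)$, and consider the Dirichlet form
$$\mathcal E_\sigma(f,g)=\tfrac12\iint\pi(x)p_C(x,y)\,\mathrm df\,\mathrm dg\,dx\,dy=\pi\big(f\,(I-P_C)g\big).$$
By symmetry and (2.2),
$$\pi(fF_\sigma)=\frac{\mathcal E_\sigma(f,\Lambda^{-1}\cdot G_\sigma)}{2\sigma^2}-\frac1{4\sigma^4}\iint\pi(x)p_C(x,y)\,\mathrm df\;z^\top\Lambda^{-1}(\mathrm dG_\sigma)\Lambda^{-1}z\;dx\,dy .\tag{6.7}$$
The first term equals $\pi(f\,\Lambda^{-1}\cdot H_\sigma)/(2\sigma^2)=\frac12\operatorname{Var}_\pi(f)+O(1/\sigma)$.

For the second term, let $\sigma\ge1$. Comparison of the Gaussian densities gives $\mathcal E_1(g,g)\le\sigma^d\mathcal E_\sigma(g,g)$. Let $G$ and $H$ be corresponding entries of $G_\sigma$ and $H_\sigma$. Since $|H|\le K\sigma^2V_{1/4}$,
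$$\mathcal E_\sigma(G,G)=\pi(HG)=\mathcal E_1(R_\Lambda H,G)\le K\sigma^{2+d/2}\,\mathcal E_\sigma(G,G)^{1/2}.$$
So $\mathcal E_\sigma(G,G)^{1/2}\le K\sigma^{2+d/2}$. Moreover $\pi(x)p_C(x,y)\le K\sigma^{-d}\sqrt{\pi(x)\pi(y)}$, whence
$$\iint\pi(x)p_C(x,y)\,|z|^4(\mathrm df)^2\,dx\,dy\le K\sigma^{-d}.$$
By the Cauchy-Schwarz inequality, the second term of (6.7) is $O(\sigma^{-2})$. This proves (6.6). ■
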